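# Learning the Features Tree of an Omnichannel Multinomial Logit Model from Few Showrooms

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In the features tree model of Lo and Topaloglu, displaying a product in a showroom changes the online demand for every product that shares a feature with it. We ask how many showrooms a retailer must try to learn the tree and its multipliers, or only to find the best showroom. **Academic/Practical Relevance:** Optimization algorithms for this model take the tree as input. The tree describes customers' perceptions, which are not observed, and rearranging a store is slow. **Methodology:** We treat the task as a combinatorial search problem. We assume that exact online choice probabilities are observed, including the no-purchase probability and a no-showroom baseline, and that shared features have distinct cumulative multipliers. **Results:** With $n$ products, an unknown tree of depth at most $d\ge2$, and room for $C$ products, the worst-case number of showrooms that a randomized adaptive policy needs for either goal is
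$$\Theta\left(d+\frac nC\cdot\frac{\log n}{\log(2n/C)}\right).$$
Without a capacity limit, this is $\Theta(d+\log n)$. In that case, a deterministic design fixed in advance needs exactly $n$ showrooms even at depth three, while two randomized stages succeed with high probability using $O(d\log^2n)$ showrooms when $d$ is known. If the tree is known and capacity is unlimited, the exact number needed to learn the multipliers is a version of the tree's Horton–Strahler number. **Managerial Implications:** One opportunity to revise a pilot study can reduce the number of showrooms exponentially.

**Key words:** omnichannel retailing; features-based preferences; experiment design; tree reconstruction

## 1. Introduction

A showroom informs customers about more products than it contains. A customer who sits on one sofa learns something about every sofa with the same frame, and more about those that also have the same cushions. Lo and Topaloglu (2022) describe these spillovers with a features tree. Products are leaves, and features are their ancestors. Displaying a product reveals its features, and each revealed feature rescales the online preference weights of all products beneath it. Given the tree and the multipliers, they compute an optimal showroom in polynomial time.

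A retailer does not start with these inputs. The catalog lists the attributes of each product, but it does not say which experiences customers carry from one product to another. The retailer can find out by changing the display and watching online sales. Each change takes labor and time, so the number of displays matters.

Such an experiment has two unusual properties. First, the whole catalog stays on sale, so one showroom produces a measurement for every product, including those that are absent from the store. Second, displayed products mask one another. The effect of a feature is isolated only when the store shows some of its variants and omits another variant entirely. The first property suggests that very few showrooms should suffice. The second suggests that the retailer must know the tree to choose them. We determine how these two forces balance.

### 1.1. Our Contributions

We study a retailer with $n$ products and a showroom that holds $C$ of them. Except in Subsection 6.3, each showroom reveals exact choice probabilities. We assume throughout that the non-leaf vertices have distinct cumulative multipliers. Logarithms are in base 2, and we write
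$$\Lambda=\frac nC\cdot\frac{\log n}{\log(2n/C)}.$$

We begin with designs that are fixed in advance and have no capacity limit. For a known tree, we give an exact formula for the number of showrooms that determine the multipliers. It is at most $1+\log n$ (Theorem 1). For an unknown tree of depth at most three, a deterministic design needs exactly $n$ showrooms, and a randomized design needs $\Omega(n)$ (Theorem 2).

Our main result concerns adaptive policies. We give a randomized policy that always recovers the tree and all multipliers. On a tree of depth $d$, it uses $d+O(\Lambda)$ showrooms in expectation, and at most $d+1+10\log n$ when $C=n$ (Theorem 3). It needs no bound on the depth or on the number of children of a vertex. When $C\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, we have $\Lambda=\Theta(n/C)$, which is the order of the cost of displaying each product once.

We prove a matching worst-case lower bound, which holds even if the retailer only wants an optimal showroom with probability $1/2$ (Theorem 4). The term $d$ remains necessary for earning any fixed fraction of the optimal revenue. When $C=n$, our policy is also within a constant factor of every error-free policy on each individual binary tree (Corollary 1).

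Finally, when $C=n$ and a depth bound is known, two stages and $O(d\log^2n)$ showrooms suffice with high probability (Theorem 5).

### 1.2. Literature Review

Dzyabura and Jagabathula (2018) introduced feature-based assortment optimization for a store that influences an online channel. Lo and Topaloglu (2022) introduced the features tree. In the working-paper version, they fit the model by maximum likelihood on randomly generated showrooms, choosing among trees obtained by ordering known feature classes. They name estimation as a direction for research. We know of no earlier bound on the number of showrooms that identify their model.

The closest work on experiment design is by Yu et al. (2026). Under a general position assumption, they show that $O(\log n)$ assortments fixed in advance identify the nests of a nested logit model, and that adaptive designs also need $\Omega(\log n)$. We borrow their practice of counting assortments under exact market shares and comparing each product's sales with a control. Our Assumption 1 is the analogue of theirs. Their experiments change the choice set, whereas ours change preferences over a fixed choice set. The answers differ as well: in our model, adaptivity gives an exponential saving. Ahmadnejadsaein et al. (2026) characterize the minimax regret attainable with a few experimental assortments under the standard multinomial logit model (MNL), which has no spillovers.

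Trees have also been reconstructed from distances between pairs of leaves (Hein 1989) and from comparisons among triples (Emamjomeh-Zadeh and Kempe 2018). Afshar et al. (2020) recover a binary tree in $O(\log n)$ batches of triple queries. Abboud et al. (2020) recover an ultrametric by measuring all distances from a random pivot and recursing, and our policy starts in the same way. These results do not give our bounds. Queries in a batch are answered separately, while products in a showroom mask one another. Distances also reveal the order of the vertices on a path, while multipliers that may lie on either side of one do not.

We use several classical tools. The deterministic bound in Theorem 2 uses the linear algebra argument of Lindström (1972) on equal unions of sets. Our policy combines incremental quicksort (Paredes and Navarro 2006), the weighted pivots of randomized search trees (Seidel and Aragon 1996), unbounded search (Bentley and Yao 1976), and the scheduling principle of Brent (1974). The expression $\Lambda$ and its entropy bound come from Katona's (1966) work on separating systems, which Shanmugam et al. (2015) apply to causal experiments of bounded size.

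### 1.3. Organization

Section 2 describes what a showroom reveals. Section 3 treats fixed designs. Section 4 presents the adaptive policy, and Section 5 proves that its order is optimal. Section 6 gives extensions, and Section 7 concludes. Two proofs appear in Appendix A.

## 2. The Model

The products $N=\{1,\dots,n\}$, with $n\ge2$, are the leaves of a rooted tree $T$. Every non-leaf vertex has at least two children. The *depth* of $T$ is the largest number of edges on a path from the root to a leaf. For a vertex $k$, let $L(k)$ be the set of leaves in its subtree, and let $A(k)$ consist of $k$ and its ancestors.

Product $i$ has a known revenue $\pi_i$ and an initial preference weight $w_i>0$. Vertex $k$ has a multiplier $\delta_k>0$ and a cumulative multiplier $\Delta_k=\prod_{k'\in A(k)}\delta_{k'}$. Any positive values $\Delta_k$ correspond to exactly one set of multipliers, so we describe an *instance* by $(T,\Delta,w)$.

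A set $S\subseteq N$ *hits* vertex $k$ if $S\cap L(k)\neq\emptyset$. When $S$ is displayed, online customers choose from all of $N$ according to MNL:
$$v_i(S)=w_i\prod_{k\in A(i):\ S\text{ hits }k}\delta_k,\qquad P_i(S)=\frac{v_i(S)}{1+\sum_{j\in N}v_j(S)}.$$
The no-purchase probability is $P_0(S)=1-\sum_{i\in N}P_i(S)$, and the expected revenue is $\Pi(S)=\sum_{i\in N}\pi_iP_i(S)$. This is the showroom setting of Lo and Topaloglu.

A *showroom* is a nonempty set of at most $C$ products. Trying it reveals $P_0(S),\dots,P_n(S)$. The retailer also knows the baseline probabilities $P_i(\emptyset)$, and hence the weights $w_i$. An *adaptive policy* chooses each showroom after seeing the earlier results, and a *fixed design* chooses them all in advance. A policy *identifies* the instance if it returns $T$ and every $\Delta_k$.

Under a showroom $S$, we say that product $i$ *reports* the lowest vertex of $A(i)$ that $S$ hits. If this vertex is $k$, then the retailer observes the *lift*
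$$\frac{P_i(S)/P_0(S)}{P_i(\emptyset)/P_0(\emptyset)}=\frac{v_i(S)}{w_i}=\Delta_k. \tag{1}$$
The lifts carry all the information in the experiment. A displayed product reports itself, and every other product reports a non-leaf vertex.

**Assumption 1.** *The values $\Delta_k$ of the non-leaf vertices are distinct.*

All instances in this paper satisfy Assumption 1, which holds for almost every choice of multipliers on any tree. It ensures that two undisplayed products have the same lift exactly when they report the same vertex. Lo and Topaloglu make their trees binary by allowing vertices with multiplier one. No experiment can detect such a vertex, so we allow any number of children instead.

Two lemmas underlie our results. The first says when experiments can share a showroom. A *group under $k$* is a nonempty union of sets $L(c)$, where each $c$ is a child of $k$. These sets are the *branches* of the group.

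**Lemma 1.** *Let $F$ be a group under $k$, and suppose that $S\cap F\ne\emptyset$. Each product of $F$ reports the same vertex under $S$ as under $S\cap F$. It reports $k$ if and only if its branch is disjoint from $S$.*

*Proof.* Both sets hit $k$, so the product reports $k$ or a vertex below $k$. Its ancestors below $k$ have all their leaves in its branch, and the two sets agree on that branch. □

The second lemma describes a change that most showrooms cannot detect. Consider a path $k_1,\dots,k_{m+1}$ from the root to a leaf. For $1\le s\le m-1$, the *$s$-th swap* exchanges the positions of $k_s$ and $k_{s+1}$ on the path. Each of the two keeps its children off the path, and all values $\Delta_k$ and $w_i$ stay the same. The result is a different tree. For a showroom $S$, let $e(S)$ be the largest $j$ such that $S$ hits $k_j$ in the original tree.

**Lemma 2.** *If $e(S)\notin\{s,s+1\}$, then $S$ gives the same choice probabilities before and after the $s$-th swap.*

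*Proof.* Every vertex other than $k_s$ and $k_{s+1}$ keeps its leaves. If $e(S)<s$, neither of the two is hit in either tree, so no report changes. If $e(S)>s+1$, then $k_s$, $k_{s+1}$ and $k_{s+2}$ are hit in both trees. In either tree, a product then reports $k_s$ or $k_{s+1}$ exactly when it lies below an off-path child of that vertex which $S$ does not hit. Again no report changes. □

## 3. Fixed Designs

In this section, $C=n$. A showroom *reads* a vertex if some product reports it. Thus a leaf is read when it is displayed, and a non-leaf vertex is read when some but not all of its children are hit. If no showroom reads $k$, then a small change in $\Delta_k$ alters no observation. Reading every vertex is therefore necessary for identification. When $T$ is known, it is also sufficient by (1).

Define $\sigma(k)=1$ for a leaf. For any other vertex, with $c$ ranging over its children, define
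$$\sigma(k)=\max\Big\{\max_c\sigma(c),\ 1+\min_c\sigma(c)\Big\}.$$
On binary trees, this is the Horton–Strahler number (Strahler 1957). Some child of $k$ has at most half of its leaves, so induction gives $\sigma(k)\le1+\log|L(k)|$.

**Theorem 1.** *If $T$ is known and $C=n$, then the smallest fixed design that determines all multipliers has exactly $\sigma(\mathrm{root})$ showrooms.*

*Proof.* Let $H(k)$ be the set of indices of the showrooms that hit $k$. For a non-leaf vertex, $H(k)$ is the union of the sets of its children. All vertices are read if and only if every leaf has a nonempty set and every non-leaf vertex $k$ has a child $c$ with $H(c)\subsetneq H(k)$. These conditions give $|H(k)|\ge\sigma(k)$ by induction from the leaves.

Conversely, set $H(\mathrm{root})=\{1,\dots,\sigma(\mathrm{root})\}$ and move down the tree. At vertex $k$, give one child with the smallest $\sigma$ the set $H(k)$ with one element removed. Give all other children the set $H(k)$. This preserves $|H(k)|\ge\sigma(k)$, and each set is the union of its children's sets. Displaying product $i$ in the showrooms indexed by $H(i)$ therefore reads every vertex. □

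When the tree is unknown, no deterministic design improves on displaying the products one at a time.

**Theorem 2.** *The $n$ one-product showrooms identify every instance. A deterministic fixed design that identifies every instance of depth at most three has at least $n$ showrooms. For $n\ge4$, a randomized fixed design with $t$ showrooms that identifies each such instance with probability at least $2/3$ has $t\ge n/6$.*

*Proof.* The showroom $\{j\}$ reveals $\Delta_j$, and each $i\ne j$ reports the lowest common ancestor of $i$ and $j$. For a non-leaf vertex $k$, the products that report $k$ in at least one of these showrooms are exactly those in $L(k)$. This determines the instance.

Now take a deterministic design $S_1,\dots,S_t$ with $t<n$. We may assume that it displays every product, since otherwise a leaf is unread. There is a nonzero $y\in\mathbb R^n$ with $\sum_{i\in S_s}y_i=0$ for all $s$. Let $Y^+=\{i:y_i>0\}$ and $Y^-=\{i:y_i<0\}$. A showroom of the design meets $Y^+$ if and only if it meets $Y^-$, so both sets are nonempty. There is a tree of depth at most three in which some vertex has exactly two children, with leaf sets $Y^+$ and $Y^-$. The design never reads this vertex.

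For the last claim, associate an instance with each pair $a<b$ of products. Its non-leaf vertices form a path $k_1,k_2,k_3$. Product $a$ is a child of $k_1$, product $b$ is a child of $k_2$, and all other products are children of $k_3$. By Lemma 2, only a showroom contained in $\{a,b\}$ distinguishes this instance from its first swap. A showroom is contained in at most $n-1$ pairs. Hence, for some pair, the design includes such a showroom with probability at most $2t/n$. The success probabilities on the two instances sum to at most $1+2t/n$, which gives $t\ge n/6$. □

## 4. Adaptive Setting

Displaying one product reveals the groups that hang from its path to the root. It does not reveal their order along the path, or how each group divides into branches. Our policy resolves these questions and recurses on the branches.

The difficulty is scheduling. To place a vertex on the path, we must leave the lower part of the path out of the store, which halts all work there. We therefore sort each path from the top and release each group as soon as it and all groups above it are placed. Random choices favor large groups and large branches, so that the delays along the recursion telescope.

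### 4.1. The Policy

We first ignore the capacity. The policy runs in *rounds* and consists of concurrent tasks that own disjoint sets of products. In each round, every running task chooses some of its products, and their union is displayed. Steps that display nothing take no time. All random choices are independent. Fix an integer $\beta\ge1$ and let $b=2^\beta$.

**Algorithm 1.** Start PATH$(N)$ and continue until all tasks end.

**PATH$(K)$.** The input is $K=L(k)$ for some vertex $k$.

1. Display a uniformly random $i\in K$ and record $\Delta_i$. If $K=\{i\}$, end. Otherwise, write the path from $k$ to $i$ as $k=k_1,\dots,k_{m+1}=i$, and let $G_j=L(k_j)\setminus L(k_{j+1})$. The products of $G_j$ report $k_j$. Partitioning $K\setminus\{i\}$ by lift gives the groups $G_j$ and their values $\Delta_{k_j}$, in unknown order.
2. Keep an ordered list of *blocks* of groups, starting with one block that contains them all. While the list is nonempty, examine its first block.
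   - (a) If it consists of one group $G_j$, record $k_j$ as the next vertex on the path. Delete the block and *release* $G_j$ to a new task SPLIT$(G_j)$.
   - (b) Otherwise, display a uniformly random product from the union of the block. Call its group $G_p$ the *pivot*. A group $G_j$ of the block has lift $\Delta_{k_j}$ if $j<p$, and lift $\Delta_{k_p}$ if $j>p$. Replace the block by three blocks in order: the groups with $j<p$, the pivot, and the groups with $j>p$. Omit empty blocks.

**SPLIT$(G)$.** The input is a group under a vertex $k$ whose value $\Delta_k$ is known. Rank its products $1,\dots,|G|$ uniformly at random. The *key* of a branch is the smallest rank in it. Start SEARCH$(G,\{1,2,\dots\})$.

**SEARCH$(F,I)$.** The input $F$ is the nonempty union of the branches of $G$ whose keys lie in the integer interval $I$.

1. If $|I|=1$, start PATH$(F)$ and end.
2. If $I$ is infinite, cut it into the pieces $[2^t,2^{t+1})$ for $t\ge0$. Otherwise $|I|$ is a power of two, and we cut $I$ into $\min\{b,|I|\}$ intervals of equal length.
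3. Take the pieces $I'$ in increasing order until $F$ is empty. Let $D$ be the set of products of $F$ with rank in $I'$. If $D\ne\emptyset$, display it. Let $F'$ consist of $D$ and the products of $F\setminus D$ whose lift differs from $\Delta_k$. Remove $F'$ from $F$ and start SEARCH$(F',I')$.

**Claim 1.** *Algorithm 1 identifies the instance.*

*Proof.* A task gives up the products that it passes on, so the owned sets remain disjoint. The blocks of a PATH task are consecutive intervals of indices, so its groups are released in the order $G_1,G_2,\dots$. Unless $K$ is a single product, the task thus owns $L(k_j)$, where $G_j$ is the first unreleased group. This is a group under $k_j$. A SEARCH task owns a group under $k$. By Lemma 1, every task observes on its own products what it would observe if it ran alone.

Assumption 1 then justifies the deductions in PATH. When SEARCH reaches the piece $I'$, all branches with keys in earlier pieces have been removed. A remaining branch therefore meets $D$ exactly when its key is in $I'$, and $F'$ is the union of these branches by Lemma 1. Keys are distinct, so $|I|=1$ implies that $F$ is one branch.

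By induction on $|K|$, the recorded paths partition the vertices of $T$. The policy knows the order of each path, the values on it, and the vertex from which it hangs. □

In particular, there are exactly $n$ PATH tasks, and each product is drawn in Step 1 of exactly one of them.

### 4.2. Counting the Showrooms

We bound the number of rounds and the number of *placements*, meaning the sum of the sizes of the displayed sets. The following estimate is used twice.

**Lemma 3.** *Let $0=W_{-1}<W_0<\dots<W_r$. A process starts in state $r$. In state $q$, it draws $p\in\{0,\dots,q\}$ with probability $(W_p-W_{p-1})/W_q$. It stops if $p=0$ and moves to state $p-1$ otherwise. Its number of moves $X$ satisfies $\mathbb E[2^X]\le W_r/W_0$.*

*Proof.* The case $r=0$ is immediate. By induction and the inequality $2(W_p-W_{p-1})W_{p-1}\le W_p^2-W_{p-1}^2$,
$$\mathbb E[2^X]\le\frac{W_0}{W_r}+\sum_{p=1}^r\frac{W_p-W_{p-1}}{W_r}\cdot\frac{2W_{p-1}}{W_0}\le\frac{W_0}{W_r}+\frac{W_r^2-W_0^2}{W_rW_0}=\frac{W_r}{W_0}.\qquad\square$$

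**Proposition 1.** *On a tree of depth $d$, Algorithm 1 takes at most $d+1+(6+2b/\beta)\log n$ rounds in expectation.*

*Proof.* We bound the delay in each type of task and then add the delays.

*Delay in PATH.* Condition on Step 1 of PATH$(K)$ and fix a group $G_j$. Let $X$ count the pivots with index greater than $j$ that are drawn before $G_j$ is released. No group is a pivot twice, so $G_j$ is released within $1+j+X$ rounds.

Set $W_q=|G_j|+\dots+|G_{j+q}|$, and say that the state is $q$ when the block containing $G_j$ ends at index $j+q$. Pivots with index less than $j$ do not change the state. Before $G_j$ is released, any pivot with index at least $j$ comes from this block. Conditional on being such a pivot, it has index $j+p$ with probability $(W_p-W_{p-1})/W_q$. If $p>0$, the state becomes $p-1$. If $p=0$, no further pivot contributes to $X$. Lemma 3 gives
$$\mathbb E[2^X]\le|K|/|G_j|. \tag{2}$$

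*Delay in SPLIT.* Fix a branch $K'$ of $G$, with key $\rho\in[2^t,2^{t+1})$. The first SEARCH passes it on within $t+1$ rounds. A later SEARCH with $2^u$ pieces, where $1\le u\le\beta$, takes at most $2^u\le ub/\beta$ rounds and reduces $\log|I|$ by $u$. With $\kappa=1+b/\beta$, the task PATH$(K')$ therefore starts within $1+\kappa\log\rho$ rounds. The key is the minimum of a uniformly random set of $|K'|$ ranks, so
$$\mathbb E[\rho]=\frac{|G|+1}{|K'|+1}\le\frac{|G|}{|K'|}. \tag{3}$$

*Total delay.* Fix a product $x$. Let $N=K_0\supset K_1\supset\dots\supset K_h$ be the inputs of the PATH tasks that contain $x$, where $h=h_x$. The last of these tasks draws $x$ in Step 1. For $\ell<h$, let $j_\ell$, $X_\ell$ and $\rho_\ell$ be the quantities above for the group and branch containing $x$. At most $2+j_\ell+X_\ell+\kappa\log\rho_\ell$ rounds pass between the starts of PATH$(K_\ell)$ and PATH$(K_{\ell+1})$. The vertex of $K_{\ell+1}$ lies $j_\ell$ edges below that of $K_\ell$. The last task takes at most one round more than the number of edges on its path. It therefore ends by round
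$$d+1+2h_x+\kappa Y_x,\qquad\text{where }Y_x=\sum_{\ell<h_x}(X_\ell+\log\rho_\ell). \tag{4}$$

Apply Lemma 3 with $W_0=1,W_1,\dots$ equal to the sizes $|L(k)|$ for $k\in A(x)$. The moves are the steps from $K_\ell$ to $K_{\ell+1}$, so $\mathbb E[2^{h_x}]\le n$.

Next, condition on the Step 1 draws of all PATH tasks. These draws alone determine the inputs of all PATH and SPLIT tasks, and the remaining choices of different tasks are independent. Multiplying (2) and (3) gives
$$\mathbb E[2^{Y_x}\mid\text{Step 1 draws}]\le\prod_{\ell<h_x}\frac{|K_\ell|}{|K_{\ell+1}|}\le n.$$
By Jensen's inequality, $\mathbb E[\max_xY_x]\le\log\sum_x\mathbb E[2^{Y_x}]\le2\log n$. The same bound holds for $\max_xh_x$. The algorithm ends when its last PATH task ends, so the result follows by maximizing (4) over $x$. □

**Proposition 2.** *Algorithm 1 makes at most $12n+5n(\log n)/\beta$ placements in expectation.*

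*Proof.* The PATH tasks make $n$ placements in Step 1 and at most one for each non-leaf vertex in Step 2. This is at most $2n$ in total.

Consider a branch of size $s$ in a SPLIT task on $g$ products. Call a product of the branch a *candidate* if its rank lies in the same interval $[2^t,2^{t+1})$ as the key. Only candidates are displayed by the resulting SEARCH tasks, each at most $1+\lceil t/\beta\rceil\le2+(\log n)/\beta$ times.

If $s=1$, there is one candidate. Suppose that $s\ge2$. A rank $r\in[2^t,2^{t+1})$ holds a candidate of this branch exactly when it belongs to the branch and none of the first $2^t-1\ge(r-1)/2$ ranks does. Since $(s-1)/(g-1)\ge s/(2g)$, the expected number of candidates is at most
$$\frac sg\sum_{r\ge1}\exp\Big(-\frac{s(r-1)}{4g}\Big)\le\frac sg\Big(1+\frac{4g}s\Big)\le5.$$
This bound holds conditional on all Step 1 draws. There are $n-1$ branches in total, one for each PATH task after the first. Summing over them proves the result. □

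**Theorem 3.** *For every capacity $1\le C\le n$, there is a randomized adaptive policy that always identifies the instance. On a tree of depth $d$, it uses at most $d+56\Lambda$ showrooms in expectation. When $C=n$, it uses at most $d+1+10\log n$ in expectation. The policy does not need to know $d$.*

*Proof.* Carry out a round that displays $S$ by dividing $S$ into $\lceil|S|/C\rceil$ showrooms. A PATH task uses the showroom that contains its one product. A SEARCH task applies Lemma 1 to each showroom that meets $D$ and takes the union of the branches that are met. Every task obtains the same answer as before. The number of showrooms is at most the number of rounds plus $1/C$ times the number of placements.

Choose $\beta=\lfloor\log(2n/C)\rfloor$. Then $b\le2n/C$ and $\beta\ge\frac12\log(2n/C)$, so $(b/\beta)\log n\le4\Lambda$ and $n\log n/(C\beta)\le2\Lambda$. Each of $1$, $\log n$ and $n/C$ is at most $2\Lambda$. Propositions 1 and 2 bound the expected number of showrooms by $d+(2+12+8+24+10)\Lambda$.

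When $C=n$, we have $\beta=1$ and each round is one showroom, so Proposition 1 applies directly. □

## 5. Lower Bound on the Number of Showrooms

A retailer may hope to find a good showroom without learning the whole tree. A policy with *budget* $t$ tries at most $t$ showrooms and then recommends a set of at most $C$ products. We compare this set with the best set of at most $C$ products. Policies may be adaptive and randomized. All our constructions use unit revenues.

**Proposition 3.** *Let $2\le d\le n-1$ and $\alpha\in(0,1]$. Suppose that, on every instance of depth at most $d$, a policy with budget $t$ recommends a set earning at least $\alpha$ times the optimal revenue with probability at least $1/2$. Then $t\ge(d-5)/4$.*

*Proof.* Choose $M>2n/\alpha$. In the base instance, the non-leaf vertices form a path $k_1,\dots,k_d$ with $\Delta_{k_j}=M^j$. Product $j<d$ is a child of $k_j$, and products $d,\dots,n$ are children of $k_d$. Each leaf has the same cumulative multiplier as its parent, and $w_i=1/(M\Delta_i)$. No preference weight ever exceeds $1/M$, so every set earns less than $\alpha/2$.

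Consider the $d-1$ swaps on the path to product $n$. After the $s$-th swap, displaying $\{s+1\}$ makes product $s$ report $k_{s+1}$. Its weight becomes one, so the optimal revenue is at least $1/2$.

Fix the policy's random choices and run it on the base instance. Its showrooms and recommendation include at most $t+1$ nonempty sets. Each has $e(S)\in\{s,s+1\}$ for at most two values of $s$. For every other $s$, Lemma 2 shows that the policy behaves identically on the $s$-th swap and earns less than $\alpha/2$. Averaging over the swaps and the random choices gives $2(t+1)/(d-1)\ge1/2$. □

The other term is already necessary at depth two. We hide many pairs of products with a common feature and show that a small budget leaves many possible pairs untested. The proof is in Appendix A.

**Proposition 4.** *There is a constant $n_0$ such that the following holds for $n\ge n_0$ and $1\le C\le n$. If a policy with budget $t$ recommends an optimal set with probability at least $1/2$ on every instance of depth at most two, then $t\ge\Lambda/72$.*

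**Theorem 4.** *Let $n\ge n_0$, $2\le d\le n-1$ and $1\le C\le n$. Over instances of depth at most $d$, both of the following are $\Theta(d+\Lambda)$, with absolute constants:*

*(i) the smallest worst-case expected number of showrooms of a policy that always identifies the instance;*

*(ii) the smallest budget of a policy that recommends an optimal set with probability at least $1/2$ on every instance.*

*Proof.* Theorem 3 bounds (i) from above. Propositions 3 and 4 bound (ii) from below. An identified instance determines an optimal set. By Markov's inequality, stopping a policy in (i) at twice its worst-case expectation therefore gives a policy in (ii). □

On binary trees, the guarantee holds instance by instance.

**Corollary 1.** *Let $C=n$. A policy that identifies every instance with probability one uses at least $(d-1)/2$ showrooms, almost surely, on each instance of depth $d$. If the tree is binary, Algorithm 1 with $\beta=1$ uses at most $11d+1$ in expectation.*

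*Proof.* A longest path has $d-1$ swaps. By Lemma 2, each showroom rules out at most two. If the policy stopped earlier with positive probability, it would err on one of the swaps with positive probability. For the second claim, a binary tree has $d\ge\log n$, and Theorem 3 applies. □

## 6. Extensions

### 6.1. Two Stages of Experiments

A retailer with several stores may prefer to run many showrooms at once. Theorem 2 shows that a single stage needs $\Omega(n)$ of them. For shallow trees, a second stage removes this obstacle. The first stage discovers every feature and all but possibly one of its branches, and the second reveals the missing branches. The proof is in Appendix A.

**Theorem 5.** *Suppose that $C=n$ and that the depth is known to be at most $d$. There is a randomized policy that tries $O(d\log^2n)$ showrooms in two stages, each fixed before it begins, and identifies the instance with probability at least $1-1/n$.*

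### 6.2. Undervalued Features

Suppose the retailer knows that $\delta_k>1$ at every non-leaf vertex other than the root. Then $\Delta_{k_1}<\dots<\Delta_{k_m}$ in each PATH task, so all groups can be ordered and released after Step 1. The terms $j_\ell$ and $X_\ell$ vanish from the proof of Proposition 1, the last task takes one round, and $d$ disappears from (4). Thus $O(\Lambda)$ showrooms suffice in expectation at any depth. This order is optimal, because the instances in the proof of Proposition 4 have the same property.

In contrast, each swapped instance in Proposition 3 has exactly one non-leaf vertex with multiplier below one. A single overvalued feature in an unknown position is enough to force $\Omega(d)$ showrooms.

### 6.3. Finitely Many Customers

Suppose that every choice probability, including the no-purchase probability, is at least $\underline p$ at baseline and under every showroom. Suppose also that the values $\ln\Delta_k$ of the non-leaf vertices differ pairwise by at least $\gamma\in(0,1]$. Both bounds are known. Algorithm 1 makes its decisions only by testing lifts of undisplayed products for equality. With sampled purchases, declare two lifts equal when their estimated natural logarithms differ by less than $\gamma/2$.

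**Corollary 2.** *Under these conditions, for any $\eta\in(0,1)$, it suffices to observe $O(\log(n/\eta)/(\underline p\gamma^2))$ independent customers at baseline and per showroom. With probability at least $1-\eta$, the policy of Theorem 3 then tries the same showrooms as with exact data, recovers $T$, and estimates every $\ln\Delta_k$ within $\gamma/5$.*

*Proof.* Fix the policy's random choices. With exact data, it tries at most $2n+n^2(2+\log n)$ showrooms, since each branch has at most $n$ candidates. Apply the multiplicative Chernoff bound and a union bound to these showrooms and the baseline. With probability at least $1-\eta$, every estimated choice probability is within a factor $e^{\gamma/20}$ of its true value. By (1), every log lift then has error at most $\gamma/5$. Estimates for the same vertex differ by at most $2\gamma/5$, and estimates for different non-leaf vertices differ by at least $3\gamma/5$. Hence every test is answered correctly. □

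## 7. Conclusion

With exact choice probabilities and distinct cumulative multipliers, we determined up to a constant factor how many showrooms are needed to learn a features tree. One part of the cost comes from ordering nested features, and the other from separating products in a store of limited size. In the worst case, finding an optimal showroom costs as much, up to a constant factor, as learning the whole model.

Several questions remain. We do not know whether a deterministic adaptive policy can attain the bound of Theorem 3, or whether the two-stage bound is tight. Our analysis also ignores the revenue earned during the experiments, and we have not tested the policies on sales data.

## Appendix A: Deferred Proofs

*Proof of Proposition 4.* Set $w_i=\pi_i=1$ for all products, and $\Delta_{\mathrm{root}}=1$. Revenue is then strictly increasing in the total preference weight. We draw the instance at random. By averaging, some deterministic policy with budget $t$ succeeds with probability at least $1/2$.

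*Case 1: $C<n^{3/4}$.* Here $\Lambda\le4n/C$. Let all products be children of the root. One uniformly random product has $\Delta_i=2$, and the others have $\Delta_i=1$. An optimal set must contain the special product. On the run in which all lifts equal one, the showrooms and the recommendation cover at most $(t+1)C$ products. The policy fails if the special product is not among them. Hence, for large $n$,
$$t\ge\frac n{2C}-1\ge\frac n{4C}\ge\frac\Lambda{16}.$$

*Case 2: $C\ge n^{3/4}$.* Let $B=\lceil n^{1/4}\rceil$ and $J=\lfloor n/B\rfloor$, so that $J\le C$ and $JB\ge n/2$. Fix $J$ disjoint *cells* of $B$ products. Independently, each cell $j$ is *plain* with probability $1/2$. Otherwise, a uniformly random pair in the cell forms the children of a vertex directly below the root, with cumulative multiplier $2+j$. All other products are children of the root. Every leaf has $\Delta_i=1/2$.

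Displaying an unpaired product lowers its weight and affects no other weight. A pair in cell $j$ has total weight $2$, $5/2+j$ or $1$ when zero, one or two of its members are displayed. An optimal set therefore contains exactly one member of each pair and nothing else.

A showroom *separates* two products if it contains exactly one of them. If it does not separate a pair, its choice probabilities are the same as if that cell were plain.

Suppose that $t<\Lambda/72$. A *transcript* $\tau$ is a sequence of observations produced by the policy. It determines the showrooms and the recommendation. Let $E(\tau)$ be the set of cells that the recommendation misses. On success, $E(\tau)$ is exactly the set of plain cells. By Chebyshev's inequality, there are fewer than $J/3$ plain cells with probability at most $9/J$.

Fix a transcript with $|E(\tau)|\ge J/3$. Its showrooms make at most $tC$ placements. Hence at least $J/6$ cells of $E(\tau)$ receive at most $6tC/J$ placements each. We call these cells *sparse*.

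We claim that every sparse cell contains two products that are never separated. This is clear if $t=0$. Otherwise, suppose that all products in the cell have distinct display patterns in $\{0,1\}^t$, where a shorter run is padded with zeros. The average density of ones in these patterns is at most $p=\min\{1,12C/n\}$. Binary entropy at $y$ is at most $y\log(e/y)$, which is concave and increasing on $(0,1]$. Subadditivity of entropy, applied to the pattern of a uniformly random product of the cell, gives
$$\frac{\log n}4\le\log B\le tp\log\frac ep\le\frac{12tC}n\log\frac{en}C\le\frac{18tC}n\log\frac{2n}C=\frac{18t\log n}\Lambda.$$
This contradicts $t<\Lambda/72$ and proves the claim.

Choose one unseparated pair in each sparse cell. Let $\theta$ be an instance on which the policy produces $\tau$ and succeeds. Every sparse cell is plain in $\theta$. Planting the chosen pair in one sparse cell gives an instance with the same transcript and with probability $\Pr(\theta)/\binom B2$. The new instance determines both $\theta$ and the cell, because it has exactly one non-plain cell in $E(\tau)$. Summing over $\theta$ and the sparse cells gives
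$$\Pr(\tau)\ge\frac J6\cdot\frac2{B^2}\cdot\Pr(\tau\text{ and success}).$$
The overall success probability is thus at most $9/J+3B^2/J$. This is less than $1/2$ for large $n$, a contradiction. □

*Proof of Theorem 5.* By Assumption 1, the policy can name each non-leaf vertex by its lift. Let $c_0$ be a sufficiently large absolute constant. A random set below that turns out to be empty is not tried, and it reads no vertex.

*Stage 1.* For each *level* $j=1,\dots,\lceil\log n\rceil$, try $R=\lceil c_0\log n\rceil$ independent sets. Each contains every product independently with probability $2^{-j}$.

Fix a non-leaf vertex $k$ and let $s=|L(k)|$. Call a child *light* if it has at most $s/2$ leaves. At least one child is light, and at most one is not. At level $\lceil\log s\rceil$, the inclusion probability lies in $(1/(2s),1/s]$. A set at this level misses a given light child with probability at least $1/2$. Independently, it meets the rest of $L(k)$ with probability at least $1-e^{-1/4}>1/5$. The products of that child thus report $k$ with probability at least $1/10$. At any level with $2^j\ge40s$, a set reads $k$ with probability at most $1/40$.

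By Hoeffding's inequality and a union bound over $O(n\log n)$ events, the following hold for all $k$ with probability at least $1-1/(2n)$:

- The products of each light child report $k$ in at least $R/20$ sets at level $\lceil\log s\rceil$.
- Fewer than $R/20$ sets read $k$ at each level with $2^j\ge40s$.

Assume both statements. Let $\lambda(k)$ be the largest level at which at least $R/20$ sets read $k$. The policy can compute this level, and
$$|L(k)|\le2^{\lambda(k)}<40|L(k)|. \tag{5}$$
Let $U_k$ be the set of products that have reported $k$. It is a union of leaf sets of children of $k$ and includes all light children. Choose any $i_k\in U_k$.

*Stage 2.* Try the showroom $N$, which reveals the values of all leaves. For each level $j$, also try $\lceil c_0d\log n\rceil$ independent sets formed as follows. Select each non-leaf vertex $k$ with $\lambda(k)=j$ independently with probability $1/(80d)$, and display $i_k$ for every selected $k$.

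Consider a vertex with $U_k\ne L(k)$. Then $U_k=L(k)\setminus L(c)$, where $c$ is its one child that is not light. Call a non-leaf vertex $k'\neq k$ a *rival* if $\lambda(k')=\lambda(k)$ and $i_{k'}\in L(c)$. A rival shares a leaf with $k$, so it is an ancestor or a descendant of $k$. By (5), it has more than $|L(k)|/40$ leaves. Vertices at the same distance from the root have disjoint leaf sets, so there are at most 40 rivals at each distance. Non-leaf vertices occur at no more than $d$ distances, so there are at most $40d$ rivals in total.

A set at level $\lambda(k)$ therefore selects $k$ and no rival with probability at least $1/(160d)$. Such a set hits $k$ and misses $c$, so all products of $L(c)$ report $k$. For large $c_0$, this happens at least once for every such $k$ with probability at least $1-1/(2n)$.

In that event, $L(k)$ is exactly the set of products that report $k$ in one of the two stages, for every non-leaf vertex $k$. These sets and the observed lifts identify the instance. The two stages use $O(d\log^2n)$ showrooms in total. □
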